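# Unconditional Quantile Partial Effects in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies unconditional quantile partial effects (UQPE) in linear quantile regression with additive individual effects. The number of periods is fixed, and the individual effects may depend arbitrarily on the covariates. Although the conditional quantile coefficients need not be identified, we show that the UQPE is identified from two periods, without completeness or nonvanishing characteristic functions. We propose a two-step estimator that converges at the rate $n^{-1/4}$, up to logarithms. This holds without smoothness conditions for the average UQPE over a band of quantiles, and at each quantile under analytic smoothness. A lower bound shows that the exponent $1/4$ is optimal for every fixed number of periods and covariates. In contrast, neither the conditional effects nor the unconditional effects of a non-infinitesimal shift can be estimated at any polynomial rate.

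## 1 Introduction

Conditional quantile regression (CQR) measures how a covariate moves the quantiles of an outcome among individuals with the same characteristics. With panel data, these conditional quantile partial effects (CQPE) can also control for an unobserved individual effect. In short panels this comes at a high price, because separating the individual effect from the transitory shock is a deconvolution problem.

Policy questions often concern the marginal distribution of the outcome instead. The relevant parameter is then the unconditional quantile partial effect (UQPE) of Firpo, Fortin and Lemieux (2009). Panel applications commonly add individual dummies to their recentered influence function regression; see, e.g., Killewald and Bearak (2014). That specification makes the individual effect additive in a probability, which generally fails when it is additive in the outcome.

Alejo, Galvao, Martinez-Iriarte and Montes-Rojas (2025), hereafter AGMM, offer a structural alternative. They write the UQPE as a reverse regression, on the outcome, of the CQR slope evaluated at a matched quantile level. They suggest extending the method to panels by starting from a consistent estimator of the conditional effects. With a fixed number of periods, two obstacles arise. The matched level depends on the unobserved individual effect, and the conditional effects may be unidentified or estimable only at a logarithmic rate.

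This paper shows that the UQPE inherits neither difficulty, and determines how well it can be estimated. Recovering the individual effects requires dividing by the characteristic function of the shock. The UQPE requires only the *logarithmic derivative* of that function with respect to the covariate. This derivative does not involve the phase that the differenced data leave undetermined, and it remains moderate on average even when the characteristic function is tiny.

We obtain three sets of results. First, the population UQPE is identified from two periods, with no restriction on the individual effects or on the zeros of any characteristic function (Theorem 1).

Second, its minimax rate is $n^{-1/4}$ up to logarithms (Theorems 2 and 3). This holds for averages over bands of quantiles without smoothness conditions, and pointwise under analytic smoothness. The exponent depends neither on the number of covariates nor on the number of periods. It is attained by a reverse regression built on a fitted CQR process that need not be consistent.

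Finally, it matters that the effect is both unconditional and marginal (Theorem 4). In the same model the sign of the CQPE is not identified, and the unconditional effect of a finite shift cannot be estimated faster than $(\log n)^{-1/2}$. This reverses the familiar cross-sectional ordering, in which the marginal effect is the delicate one.

**Related Literature.** In cross sections, Chernozhukov, Fernández-Val and Melly (2013) estimate finite counterfactual changes at the rate $n^{-1/2}$. R. Kato and Sasaki (2026) obtain that rate for the UQPE under linear CQR, and Jin, Lin and Zhang (2022) study averages over outcome intervals. All of them observe the conditioning variables.

Our panel model is that of Koenker (2004) and Canay (2011). Most theory for fixed effects quantile regression lets the number of periods grow; see K. Kato, Galvao and Montes-Rojas (2012), Arellano, Higgins and Weidner (2026), and Chiang and Wu (2026). For short panels, Rosen (2012) and Khan and Tamer (2026) derive identified sets for conditional coefficients, and Ponomareva (2011) identifies them from moments. Chernozhukov et al. (2015) identify quantile effects for stayers in a more general model, and Graham et al. (2018) study a different model with correlated random coefficients.

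The closest work is Evdokimov (2010), who identifies the components of a nonparametric panel model, and hence its counterfactuals, by deconvolution. See also Horowitz and Markatou (1996), Delaigle, Hall and Meister (2008), and Arellano and Bonhomme (2012). That approach restricts the zeros of characteristic functions, and deconvolution rates are typically logarithmic for Gaussian errors (Fan, 1991). Our second step follows the idea, found in Bonhomme (2012), of seeking a function of the data that has the right mean for every value of the individual effect. To our knowledge, no polynomial rate for the UQPE has been available in this model without lower bounds on characteristic functions or restrictions on the individual effects.

Section 2 presents the model and the identification result. Section 3 defines the estimator, and Section 4 gives the upper and lower bounds. Section 5 concludes. Proofs are in Appendix A.

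## 2 Quantile Partial Effects with Individual Effects

We index conditional quantiles by $\eta$ and unconditional quantiles by $\tau$. We write $\mathrm i=\sqrt{-1}$, and $M>1$ is a fixed constant.

### 2.1 UQPE in terms of CQPE

We observe $n$ independent copies of $(Y_t,X_t)_{t=1}^T$, where $T\ge2$ is fixed and

$$
Y_t=\alpha+\lambda_t+X_t'\beta(U_t),\qquad t=1,\dots,T. \tag{1}
$$

Here $X_t=(D_t,W_t')'\in\mathbb R^p$, the scalar $D_t$ is the target variable, and the controls $W_t$ include a constant. We partition $x=(x_1,x_2')'$ and $\beta=(\beta_1,\beta_2')'$ accordingly. The $\lambda_t$ are unknown time effects, with $\lambda_1=0$.

**Assumption 1.** (i) $U_1,\dots,U_T$ are independent, uniform on $(0,1)$, and jointly independent of $(\alpha,X_1,\dots,X_T)$. (ii) Each $X_t$ lies in a known set $\mathcal X\subset[0,1]^p$ that spans $\mathbb R^p$. (iii) The map $\eta\mapsto x'\beta(\eta)$ is strictly increasing for each $x\in\mathcal X$, and $E|\beta(U_1)|<\infty$.

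The law of $\alpha$ given the covariates is unrestricted. The CQPE, conditional on the covariates and $\alpha$, is $\beta_1(\eta)$.

We study the first period and write $(Y,X,U)=(Y_1,X_1,U_1)$ and $q_\tau=Q_Y[\tau]$. Adding $\Delta$ to everyone's target variable gives the outcome $Y^\Delta=Y+\Delta\beta_1(U)$. The UQPE is the derivative of $Q_{Y^\Delta}[\tau]$ at $\Delta=0$. Under the regularity conditions of AGMM's Lemma 1, with $\alpha$ included among the controls,

$$
UQPE(\tau)=E[\beta_1(\xi_\tau(X,\alpha))\mid Y=q_\tau]=E[\beta_1(U)\mid Y=q_\tau], \tag{2}
$$

where the matching map $\xi_\tau(x,a)$ solves $a+x'\beta(\xi)=q_\tau$. We take the last expression as the definition of the parameter. The structures in our lower bounds are smooth, so for them it coincides with the derivative.

We also consider the integrated effect

$$
A(\tau_1,\tau_2)=\int_{\tau_1}^{\tau_2}UQPE(\tau)\,d\tau=E\big[\beta_1(U)\,1\{q_{\tau_1}<Y\le q_{\tau_2}\}\big].
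$$

Divided by $\tau_2-\tau_1$, this is the effect on the mean outcome of a quantile group, such as a decile.

When $Y$ has a density $f_Y$, put $N(y)=E[\beta_1(U)\mid Y=y]f_Y(y)$. Then $UQPE(\tau)=N(q_\tau)/f_Y(q_\tau)$, and the Fourier transform of $N$ is

$$
\Psi(s)=E[\beta_1(U)e^{\mathrm isY}].
$$

### 2.2 Identification without the matching map

Define

$$
\varphi(s,x)=E[e^{\mathrm isx'\beta(U)}],\qquad \psi(s,x)=E[\beta_1(U)e^{\mathrm isx'\beta(U)}],
$$

so that $\partial\varphi/\partial x_1=\mathrm is\psi$. Differencing removes $\alpha$:

$$
R(s,x,\tilde x):=E[e^{\mathrm is(Y_1-Y_2)}\mid X_1=x,X_2=\tilde x]=e^{-\mathrm is\lambda_2}\varphi(s,x)\overline{\varphi(s,\tilde x)}. \tag{3}
$$

**Assumption 2.** There are at most $M$ measures $G_j=\mathrm{Leb}|_{I_j}\otimes\nu_j$ concentrated on $\mathcal X$, where $I_j$ is an interval of length at least $1/M$ and $\nu_j$ is a probability measure for the controls, such that

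$$
\mathrm{law}(X_1)\le M\sum_jG_j,\qquad \mathrm{law}(X_1,X_2)\ge M^{-1}G_j\otimes G_j\quad\text{for each }j.
$$

For continuous covariates on a rectangle, it suffices that $X_1$ has a bounded density and that the density of $(X_1,X_2)$ is bounded away from zero near the diagonal. Discrete controls are allowed, including time-invariant ones. The $G_j$ need not be known.

For $s\ne0$, let

$$
\rho(s,x)=\frac{\partial R(s,x,\tilde x)/\partial x_1}{\mathrm is\,R(s,x,\tilde x)}\bigg|_{\tilde x=x}=\frac{\psi(s,x)}{\varphi(s,x)}
$$

if $R(s,x,x)\ne0$, and let $\rho(s,x)=0$ otherwise.

**Theorem 1.** *Under Assumptions 1 and 2, $\rho(s,X)$ is identified for every $s\neq0$, and*

$$
\Psi(s)=E\Big[\rho(s,X)\,E[e^{\mathrm isY}\mid X]\Big]. \tag{4}
$$

*Hence two periods identify $A(\tau_1,\tau_2)$ for all $\tau_1<\tau_2$, and $UQPE(\tau)$ for almost every $\tau$ and at every point of continuity.*

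**Example 1.** Let $Y_t=\alpha+bD_t+(1+\theta D_t)Z_t$, with $\theta\ge 0$ and $Z_t$ standard normal. Deconvolution multiplies $E[e^{\mathrm isY}\mid X=x]$ by a factor of modulus $\exp\{s^2(1+\theta x_1)^2/2\}$. Formula (4) multiplies it by $\rho(s,x)=b+\mathrm is\theta(1+\theta x_1)$, which grows only linearly in $s$.

### 2.3 Description of the procedure

Three observations turn (4) into an estimator.

1. At each frequency the kernel (3) has rank one. It determines $\varphi(s,\cdot)$ on the support of $G_j$ up to a complex factor of modulus one. This factor cancels in $\rho$.
2. Passing from $R$ to $\varphi$ is like taking a square root. An error of order $n^{-1/2}$ in $R$ gives an error of order at most $n^{-1/4}$ in $\varphi$, however small $\varphi$ is.
3. As a function of $x_1$, $\varphi$ is locally close to a polynomial of degree about $\log n$. It therefore approaches zero only a few times on each short interval, and a regularized version of $\rho$ has a small integral.

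## 3 Estimator

Fix $\epsilon\in(0,1/2)$. We estimate effects at quantiles in $[\epsilon,1-\epsilon]$ under the following bounds.

**Assumption 3.** (i) $E\exp(|\beta(U)|^{1/2})\le M$, $|\lambda_2|\le M$, and $x'\beta(U)$ has a density bounded by $M$ for each $x\in\mathcal X$. (ii) $q_{1-\epsilon/2}-q_{\epsilon/2}\le M$.

Let $\Gamma$ be the set of pairs $\gamma=(\beta,\lambda_2)$ satisfying Assumptions 1(iii) and 3(i), and let $R_\gamma$ be the corresponding function (3). Split the individuals into two halves, with sample averages $\mathbb E_1$ and $\mathbb E_2$.

The first step fits a CQR process to the differenced data. Let $\mathcal S$ consist of the integer powers of two in $(1/(2n),2n)$. For $S\in\mathcal S$, set

$$
V_S(\gamma)=\mathbb E_1\int_0^S\big|e^{\mathrm is(Y_1-Y_2)}-R_\gamma(s,X_1,X_2)\big|^2ds .
$$

Choose $\hat\gamma=(\hat\beta,\hat\lambda_2)\in\Gamma$ to minimize, to within $1/n$,

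$$
\max_{S\in\mathcal S}\ \frac1S\Big\{V_S(\gamma)-\inf_{\Gamma}V_S\Big\}. \tag{5}
$$

The choice can be made measurable by using a countable subset whose functions $R_\gamma$ are uniformly dense on $[0,2n]\times\mathcal X^2$.

The second step is a reverse regression. Compute $\hat\varphi$ and $\hat\psi$ from $\hat\beta$. Using a ridge parameter, as in Hall and Meister (2007), put

$$
\hat\rho=\frac{\hat\psi\,\overline{\hat\varphi}}{|\hat\varphi|^2+\kappa^2},\qquad \kappa=n^{-1/3}.
$$

Let $K^*:\mathbb R\to[0,1]$ be even and infinitely differentiable, equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$. Define the real kernels

$$
K_h(v)=\frac1{2\pi}\int e^{\mathrm isv}K^*(hs)\,ds,\qquad L_h(v,x)=\frac1{2\pi}\int e^{\mathrm isv}K^*(hs)\hat\rho(s,x)\,ds .
$$

Put $\hat N_h(y)=\mathbb E_2L_h(Y-y,X)$ and $\hat f_h(y)=\mathbb E_2K_h(Y-y)$. With $\hat q_\tau$ the sample quantile of $Y$, the estimators are

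$$
\widehat{UQPE}(\tau)=\frac{\hat N_h(\hat q_\tau)}{\hat f_h(\hat q_\tau)},\qquad \hat A(\tau_1,\tau_2)=\int_{\hat q_{\tau_1}}^{\hat q_{\tau_2}}\hat N_{1/n}(y)\,dy . \tag{6}
$$

**Remark 1.** The first estimator has the Nadaraya–Watson form used by AGMM. The product of the matched slope and the kernel, which now depends on $\alpha$, is replaced by $L_h$. No individual effect is estimated, and neither is their distribution.

## 4 Asymptotic Theory

We study the two steps in turn and then give the lower bounds. The notation $a\lesssim b$ means $a\le C(\log n)^{C'}b$ for $n\ge n_0$. Here $C'$ depends only on $p$, while $C$ and $n_0$ depend only on the constants in the assumptions, $\mathcal X$ and $K^*$.

### 4.1 Structural QR up to a Phase

Since $\hat\beta$ need not converge, we measure the first-step error by

$$
e_j(s)=\min_{\zeta\in\mathbb C,\ |\zeta|=1}\|\zeta\varphi(s,\cdot)-\hat\varphi(s,\cdot)\|_{L^2(G_j)} .
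$$

**Lemma 1.** *Under Assumptions 1–3, with probability at least $1-1/n$,*

$$
\max_j\max_{S\in\mathcal S}\frac1S\int_0^Se_j(s)\,ds\lesssim n^{-1/4}.
$$

The bound does not deteriorate at high frequencies, and $p$ enters only through logarithms. The reason is that non-crossing quantiles force $\beta(U)$ to lie on a monotone curve.

The next lemma is deterministic. It shows that the second step barely amplifies the first-step error, with no lower bound on $|\varphi|$.

**Lemma 2.** *Under Assumptions 1–3, for all $\hat\gamma\in\Gamma$, all $j$ and all $s>0$,*

$$
\int|\varphi\hat\rho-\psi|(s,x)\,dG_j(x)\lesssim\frac{e_j(s)+\kappa}{s\wedge1},\qquad \int|\hat\rho(s,x)|^2dG_j(x)\lesssim\frac1{\kappa\,(s\wedge1)} .
$$

### 4.2 The Reverse Regression Estimator

Let $\mathcal P_0$ be the class of structures satisfying Assumptions 1–3. Pointwise estimation requires smoothness, which we impose only on two univariate functions.

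**Assumption 4($r$).** $f_Y\ge1/M$ on $[q_{\epsilon/2},q_{1-\epsilon/2}]$. If $r$ is a positive integer, $f_Y$, $N$ and their first $r$ derivatives are bounded by $M$. If $r=\infty$, then $|Ee^{\mathrm isY}|+|\Psi(s)|\le Me^{-|s|/M}$ for all $s$.

Let $\mathcal P_r\subset\mathcal P_0$ be the resulting class. The case $r=\infty$ is the usual analytic smoothness condition.

**Theorem 2.** *There is a constant $C$, depending only on $p$, for which the following hold as $n\to\infty$.*

*(i) Without any smoothness condition,*

$$
\sup_{P\in\mathcal P_0}P\Big\{\sup_{\epsilon\le\tau_1<\tau_2\le1-\epsilon}|\hat A(\tau_1,\tau_2)-A(\tau_1,\tau_2)|>n^{-1/4}(\log n)^C\Big\}\to0 .
$$

*(ii) With $h=(\log n)^{-2}$,*

$$
\sup_{P\in\mathcal P_\infty}P\Big\{\sup_{\epsilon\le\tau\le1-\epsilon}|\widehat{UQPE}(\tau)-UQPE(\tau)|>n^{-1/4}(\log n)^C\Big\}\to0 .
$$

*(iii) For finite $r$ and $h=n^{-1/(4r+4)}$, statement (ii) holds over $\mathcal P_r$ with $n^{-r/(4r+4)}$ in place of $n^{-1/4}$.*

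**Remark 2.** In part (i), $\beta$ may be discontinuous. The individual effect may have atoms, may lack moments, and may depend on the covariate path in any measurable way.

### 4.3 Lower Bounds

Fix $T\ge2$ and any covariate distribution that satisfies Assumptions 1(ii) and 2 and under which $(D_1,\dots,D_T)$ has a joint density. Let $\mathcal P^*$ consist of the structures in $\mathcal P_\infty$ with this covariate distribution and no time effects. We take $M$ sufficiently large. All quantile levels $\tau$ and $\tau_1<\tau_2$ are fixed in $[\epsilon,1-\epsilon]$.

Say that a parameter $\theta$ *cannot be estimated faster than* $a_n$ if, for some $c>0$,

$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P^*}P\{|\hat\theta-\theta(P)|\ge ca_n\}\ge\tfrac14 .
$$

The infimum is over all estimators that use all $T$ periods.

**Theorem 3.** *$UQPE(\tau)$ cannot be estimated faster than $n^{-1/4}(\log n)^{-1/2}$, and $A(\tau_1,\tau_2)$ cannot be estimated faster than $n^{-1/4}(\log n)^{-1}$.*

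Since $\mathcal P^*\subset\mathcal P_\infty\subset\mathcal P_0$, parts (i) and (ii) of Theorem 2 are optimal up to logarithms. The proof adds a small ripple to a Gaussian location-scale model and offsets it by a ripple in the law of $\alpha$. The UQPE changes to first order in the amplitude, while the distribution of the data changes only to second order. A similar degeneracy produces the exponent $1/4$ in finite mixtures (Chen, 1995).

**Theorem 4.** *Fix $\eta\in(0,1)$ and $\Delta>0$.*

*(i) There are two observationally equivalent structures in $\mathcal P^*$ with $\beta_1(\eta)=\pm1/(2T+4)$.*

*(ii) Even if $\alpha$ and the intercept of $\beta(U)$ are known to be standard normal, $\beta_1(\eta)$ cannot be estimated faster than $(\log n)^{-1/2}$.*

*(iii) Even if the estimator is given the function $\beta$, the effect $Q_{Y^\Delta}[\tau]-Q_Y[\tau]$ cannot be estimated faster than $(\log n)^{-1/2}$.*

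Logarithmic bounds are to be expected from the deconvolution literature. The point of Theorem 4 is that they hold in the very class where the UQPE has a polynomial rate.

## 5 Conclusion

In short panels, unconditional quantile partial effects can be recovered from a CQR fit even when the conditional effects cannot. The optimal rate is $n^{-1/4}$ up to logarithms, for band averages without smoothness and pointwise under analytic smoothness. Two periods suffice to attain it, and no fixed number of further periods improves the exponent.

Several questions remain open. We have not determined the logarithmic factors. For pointwise estimation under finite smoothness, our results place the optimal exponent between $r/(4r+4)$ and $1/4$. The criterion (5) is not convex, and we provide neither a fast algorithm nor a limit distribution. Finally, the factorization (3) relies on independence of the ranks across periods.

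## Appendix A

Throughout, $n$ is large, and $C,c$ are positive constants that may change between lines. Put $\Lambda=(8\log n)^2$ and $m=\lceil\log n\rceil$. For every member of $\Gamma$ and every fixed $C$,

$$
E\big[(1+|\beta(U)|)1\{|\beta(U)|>\Lambda\}\big]\le M(1+\Lambda)n^{-8},\qquad C^m/m!\le n^{-8}. \tag{A.1}
$$

### A.1 Proof of Theorem 1

The function $R(s,\cdot,\cdot)$ is continuous, so the data determine it on the support of $(X_1,X_2)$. This support contains $\operatorname{supp}G_j\times\operatorname{supp}G_j$. Hence $\rho(s,\cdot)$ is determined on $\bigcup_j\operatorname{int}I_j\times\operatorname{supp}\nu_j$, a set that contains $X$ almost surely.

Fix $s\ne0$ and $x_2$. Since $\partial\varphi/\partial x_1=\mathrm is\psi$, any zero of $x_1\mapsto\varphi(s,x)$ at which $\psi\ne0$ is isolated. There are at most countably many such zeros. By Fubini's theorem, the set $\{\varphi=0,\psi\ne0\}$ is null for every $G_j$. Therefore $\rho\varphi=\psi$ at $X$ almost surely.

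By Assumption 1(i), $E[e^{\mathrm isY}\mid X]=E[e^{\mathrm is\alpha}\mid X]\varphi(s,X)$. It follows that

$$
\rho(s,X)E[e^{\mathrm isY}\mid X]=E[e^{\mathrm is\alpha}\mid X]\psi(s,X)=E[\beta_1(U)e^{\mathrm isY}\mid X].
$$

Taking expectations gives (4). The continuous function $\Psi$ is thus identified, and it determines the signed measure $E[\beta_1(U)1\{Y\in\cdot\}]$. ∎

### A.2 Proof of Lemma 1

*Step 1: covering.* Fix $S\in\mathcal S$ and put $\bar S=S\vee1$. We construct $\Gamma_S\subset\Gamma$, with $\log|\Gamma_S|\lesssim\bar S$, that approximates every $R_\gamma$ to within $Cn^{-2}$ uniformly on $[0,S]\times\mathcal X^2$. The argument adapts the moment matching method of Ghosal and van der Vaart (2001).

Choose a basis $x^1,\dots,x^p$ from $\mathcal X$. Partition $\mathbb R^p$ into cells according to the values of the integers $\lfloor\bar S\,(x^l)'b\rfloor$, $l\le p$. Each cell has diameter at most $C/\bar S$. Along the curve $b=\beta(\eta)$, each of these integers is nondecreasing, and it takes at most $C\Lambda\bar S$ values while $|b|\le\Lambda$. So the part of the curve in the ball $\{|b|\le\Lambda\}$ meets at most $Cp\Lambda\bar S$ cells.

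Discard the mass of $\beta(U)$ outside the ball. By Carathéodory's theorem, the remaining mass in each cell can be replaced by at most $(m+1)^p$ atoms in the same cell and ball, preserving all moments of total degree at most $m$. Expand $e^{\mathrm isx'b}$ to order $m$ within each cell. By (A.1), these operations change $\varphi$ by at most $n^{-7}$ on $[0,S]\times\mathcal X$.

The total number of atoms is at most $C\Lambda\bar S(m+1)^p\lesssim\bar S$. Round their locations, their weights and $\lambda_2$ to multiples of $n^{-8}$, which changes $R_\gamma$ by at most $Cn^{-2}$. The logarithm of the number of possible results is $\lesssim\bar S$. Let $\Gamma_S$ contain one member of $\Gamma$ for each result that occurs.

*Step 2: concentration.* Let $\gamma_0$ be the true value. Put $H_\gamma(s)=(R_\gamma-R)(s,X_1,X_2)$ and $d_S(\gamma)=E\int_0^S|H_\gamma|^2$. Then $V_S(\gamma)-V_S(\gamma_0)$ is the sample mean of

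$$
\int_0^S|H_\gamma|^2ds-2\operatorname{Re}\int_0^S\big(e^{\mathrm is(Y_1-Y_2)}-R\big)\overline{H_\gamma}\,ds, \tag{A.2}
$$

which has expectation $d_S(\gamma)$.

By Plancherel's theorem and the density bound, $\int|\varphi(s,x)|^2ds\le2\pi M$ throughout $\Gamma$. Hence $\int|R_\gamma|\,ds\le2\pi M$. Since also $|H_\gamma|\le2$, both terms of (A.2) are bounded by $C(S\wedge1)$. In particular, the first has second moment at most $C(S\wedge1)d_S(\gamma)$.

For the second term, the conditional density of $Y_1-Y_2$ is at most $M$. The Cauchy–Schwarz inequality and Plancherel's theorem give, respectively, the two bounds in

$$
E\Big[\Big|\int_0^Se^{\mathrm is(Y_1-Y_2)}\overline{H_\gamma}\,ds\Big|^2\ \Big|\ X_1,X_2\Big]\le\min(S,2\pi M)\int_0^S|H_\gamma|^2ds .
$$

So (A.2) has variance at most $C(S\wedge1)d_S(\gamma)$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, its sample mean is within $d_S(\gamma)/2+C(S\wedge1)t/n$ of $d_S(\gamma)$.

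Take $t=\log|\Gamma_S|+2\log n$ and a union bound over $\Gamma_S$ and $\mathcal S$. Note that $(S\wedge1)\bar S=S$, and that passing from $\Gamma_S$ to $\Gamma$ changes $V_S$ and $d_S$ by at most $CSn^{-2}$. We obtain a deterministic $u_n\lesssim1/n$ such that, with probability at least $1-1/n$,

$$
|V_S(\gamma)-V_S(\gamma_0)-d_S(\gamma)|\le\tfrac12d_S(\gamma)+Su_n\quad\text{for all }\gamma\in\Gamma,\ S\in\mathcal S .
$$

On this event, (5) is at most $u_n$ at $\gamma_0$, and hence at most $u_n+1/n$ at $\hat\gamma$. Therefore

$$
d_S(\hat\gamma)\le2S(2u_n+1/n)\lesssim S/n\quad\text{for all }S\in\mathcal S .
$$

*Step 3: the square root.* We use a standard inequality from phase retrieval. Fix $s$ and work in $L^2(G_j)$. Put $a=\|\hat\varphi\|^2+\|\varphi\|^2$ and $b=|\langle\hat\varphi,\varphi\rangle|$, so that $e_j(s)^2=a-2b$. By (3), whatever the time effects,

$$
\|R_{\hat\gamma}-R\|^2_{L^2(G_j\otimes G_j)}\ge\|\hat\varphi\|^4+\|\varphi\|^4-2b^2\ge\tfrac12(a-2b)(a+2b)\ge\tfrac12e_j(s)^4 .
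$$

Assumption 2 now gives $\int_0^Se_j^4\le2Md_S(\hat\gamma)\lesssim S/n$. Hölder's inequality completes the proof. ∎

### A.3 Proof of Lemma 2

A complex polynomial $Q$ of degree at most $m$, on an interval of length $\ell$, satisfies

$$
\sup|Q|\le(m+1)\Big(\frac1\ell\int|Q|^2\Big)^{1/2},\qquad \sup|Q'|\le\frac{2m^2}\ell\sup|Q|, \tag{A.3}
$$

$$
\int\frac{|Q'|}{|Q|+\kappa}\le4m\log\Big(1+\frac{\sup|Q|}\kappa\Big). \tag{A.4}
$$

The bounds (A.3) are the inequalities of Nikolskii and Markov. For (A.4), bound the integrand by the sum of the same expressions for $\operatorname{Re}Q$ and $\operatorname{Im}Q$. Each of these is monotone on at most $m$ pieces, and each piece contributes at most $2\log(1+\sup|Q|/\kappa)$.

Fix $s>0$ and $x_2$. Cut $I_j$ into equal intervals whose length $\ell$ satisfies $1/2\le\Lambda(s\vee1)\ell\le1$. Then $1/(s\ell)\le2\Lambda/(s\wedge1)$. On one such interval, with left endpoint $x_1^\circ$ and $x^\circ=(x_1^\circ,x_2')'$, define

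$$
Q(x_1)=E\Big[1\{|\beta(U)|\le\Lambda\}\,e^{\mathrm is(x^\circ)'\beta(U)}\sum_{l=0}^m\frac{\{\mathrm is(x_1-x_1^\circ)\beta_1(U)\}^l}{l!}\Big].
$$

Define $\hat Q$ from $\hat\beta$ in the same way. The quantity raised to the power $l$ has modulus at most one on the truncation event. Thus (A.1) gives

$$
|\varphi-Q|+|\psi-Q'/(\mathrm is)|\le n^{-2},\qquad|\hat\varphi-\hat Q|+|\hat\psi-\hat Q'/(\mathrm is)|\le n^{-2}. \tag{A.5}
$$

Let $\zeta$ attain the minimum defining $e_j(s)$, and let $\bar e$ be the root mean square of $\zeta\varphi-\hat\varphi$ over the interval. Applying (A.3) to $\zeta Q-\hat Q$ and using (A.5), we find

$$
\sup|\zeta\varphi-\hat\varphi|\lesssim\bar e+\kappa,\qquad\sup|\zeta\psi-\hat\psi|\lesssim\frac{\bar e+\kappa}{s\wedge1}. \tag{A.6}
$$

Put $\mu=|\hat\psi|/(|\hat\varphi|+\kappa)$. The definition of $\hat\rho$ gives

$$
|\hat\rho|\le2\mu\le C/\kappa,\qquad|\hat\varphi\hat\rho-\hat\psi|\le2\kappa\mu .
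$$

By (A.5), $\mu\le1+2|\hat Q'|/\{s(|\hat Q|+\kappa)\}$. Since $|\hat Q|\le2$, (A.4) shows that the average of $\mu$ over the interval is $\lesssim1/(s\wedge1)$. Together with $|\hat\rho|^2\le C\mu/\kappa$, this proves the second claim.

For the first claim, write

$$
\zeta(\varphi\hat\rho-\psi)=(\zeta\varphi-\hat\varphi)\hat\rho+(\hat\varphi\hat\rho-\hat\psi)-(\zeta\psi-\hat\psi).
$$

By (A.6) and the bound on $\mu$, the integral of the modulus over the interval is $\lesssim\ell(\bar e+\kappa)/(s\wedge1)$. Sum over the intervals and integrate with respect to $\nu_j$. The Cauchy–Schwarz inequality gives $\int\sum\ell\bar e\,d\nu_j\le e_j(s)$, and the claim follows. ∎

### A.4 Proof of Theorem 2

Let $\hat\Psi(s)=\mathbb E_2[\hat\rho(s,X)e^{\mathrm isY}]$. We first show that

$$
E[\mathcal E_n]\lesssim n^{-1/4},\qquad\text{where }\ \mathcal E_n=\int_{-n}^n\frac{|\hat\Psi(s)-\Psi(s)|}{1+|s|}\,ds . \tag{A.7}
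$$

By conjugate symmetry it suffices to consider $s>0$. Given the first half of the sample, $\hat\Psi(s)$ has bias

$$
E\big[e^{\mathrm is\alpha}(\varphi\hat\rho-\psi)(s,X)\big]
$$

and variance at most $Cn^{-1}E|\hat\rho(s,X)|^2$. The individual effect enters only through a factor of modulus one. Assumption 2, Lemma 2 and $\kappa=(n\kappa)^{-1/2}=n^{-1/3}$ give

$$
E\big[|\hat\Psi(s)-\Psi(s)|\ \big|\ \hat\gamma\big]\lesssim\frac{\sum_je_j(s)+n^{-1/3}}{s\wedge1}.
$$

We have $(s\wedge1)(1+s)\ge s$. On the event of Lemma 1, each interval $[S/2,S]$ therefore contributes $\lesssim n^{-1/4}$ to the conditional mean of $\mathcal E_n$, and there are $O(\log n)$ such intervals. Also $|\hat\Psi-\Psi|\le C/\kappa$ always. So the interval $[0,1/n]$ and the exceptional event contribute $\lesssim n^{-2/3}$. This proves (A.7).

The Fourier transform of $\hat N_h-K_h*N$ is $K^*(hs)\{\hat\Psi(s)-\Psi(s)\}$. Hence, for $h\ge1/n$ and all $a<b$,

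$$
\sup|\hat N_h-K_h*N|\le(1+h^{-1})\mathcal E_n,\qquad\Big|\int_a^b(\hat N_h-K_h*N)\Big|\le(b-a+2)\mathcal E_n . \tag{A.8}
$$

By Markov's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, the following hold with probability tending to one, uniformly over $\mathcal P_0$:

$$
\mathcal E_n\lesssim n^{-1/4},\qquad\sup_\tau|F_Y(\hat q_\tau)-\tau|\lesssim n^{-1/2}. \tag{A.9}
$$

In particular, $\hat q_\tau\in[q_{\epsilon/2},q_{1-\epsilon/2}]$ for all $\tau\in[\epsilon,1-\epsilon]$.

*Part (i).* We have $f_Y\le M$. By the Cauchy–Schwarz inequality, $|\int_BN|\le C\,P(Y\in B)^{1/2}$ for every interval $B$. Therefore

$$
\Big|\int_a^b(K_h*N-N)\Big|\le C\int|K_1(v)|\,|hv|^{1/2}dv\le C\sqrt h,
$$

uniformly in $a<b$. The same inequality and (A.9) give $|\int_{q_\tau}^{\hat q_\tau}N|\lesssim n^{-1/4}$. Now apply (A.8) with $h=1/n$, using $\hat q_{\tau_2}-\hat q_{\tau_1}\le M$.

*Parts (ii) and (iii).* For finite $r$, the smoothing biases of $N$ and $f_Y$ are at most $Ch^r$, because all moments of $K_1$ of positive order vanish. For $r=\infty$, they are at most $Ce^{-1/(2Mh)}$ by Fourier inversion. Fourier inversion also gives $E\sup|\hat f_h-K_h*f_Y|\le C/(h\sqrt n)$.

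Together with (A.8), these bounds show that $\hat N_h$ and $\hat f_h$ converge uniformly at the stated rates. Both limits are bounded and Lipschitz, and $f_Y\ge1/M$ on the relevant range. Finally, (A.9) gives $|\hat q_\tau-q_\tau|\lesssim n^{-1/2}$ there. The result for the ratio follows. ∎

### A.5 Proof of Theorem 3

We use Le Cam's two-point bound. If the laws of the sample under two structures are within $1/2$ in total variation, then under one of them any estimator errs by at least half the parameter difference with probability at least $1/4$.

*Step 1: a reference model.* Let $g$ and $\Phi$ be the standard normal density and distribution function. Put $Z_t=\Phi^{-1}(U_t)$ and $\sigma_t=1+D_t\in[1,2]$. Write $\mathbf X$ and $\mathbf Y$ for the full histories. Under the reference law $P_*$, $\alpha$ is standard normal and independent of $\mathbf X$, and $Y_t=\alpha+\sigma_tZ_t$. Let $f_*(y\mid X)$ be the $N(0,1+\sigma_1^2)$ density, and let $f_*(y)$ be its expectation.

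Under $P_*$, the law of $\alpha$ given $(\mathbf X,\mathbf Y)$, or given $(\mathbf X,Y_1)$, is normal. Its variance lies in $[1/(T+1),1]$, and its mean $\bar\alpha$ is linear in the outcomes with bounded coefficients. Differentiating the normal characteristic function gives

$$
|E_*[\alpha^le^{\mathrm i\omega\alpha}\mid\cdot\,]|\le C(1+|\bar\alpha|+|\omega|)^le^{-\omega^2/(2T+2)},\qquad l=0,1,2. \tag{A.10}
$$

Choose $c_1\in(0,1)$ so that $\chi=1\{\min_{t\ge2}|D_t-D_1|\ge c_1\}$ has positive mean. Put $k=C_0\sqrt{\log n}$. Take $C_0$ so large that (A.10) is at most $C(1+|\bar\alpha|)^ln^{-2}$ whenever $|\omega|\ge c_1k/4$. We call a term *oscillating* if it is a finite linear combination of functions $\alpha^le^{\mathrm i\omega\alpha}$ with such frequencies.

*Step 2: two structures.* Let $\delta=c_0n^{-1/4}/k$, with $c_0$ small. For $j=0,1$, define $P_j$ by

$$
Y_t=\alpha+\sigma_tZ_t+\delta\sigma_t^{\,j}\cos(kZ_t).
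$$

This is model (1). With $z=\Phi^{-1}(\eta)$, the intercept is $z+\delta\cos kz$, the slope is $\beta_1=z+j\delta\cos kz$, and the other coefficients are zero. Under $P_j$, the density of $\alpha$ given $\mathbf X$ is $g(a)\{1+\sigma_1^{-j}w(a)\}$, where

$$
w(a)=\frac\chi4\Big\{\cos\Big(\frac{k(a-q_*)}{\sigma_1}+\vartheta\Big)-\bar c\Big\}.
$$

The constants $q_*$ and $\vartheta$ are chosen below. The term $\bar c=\bar c(\sigma_1)$ makes $\int wg=0$. Thus $\bar c=O(n^{-2})$ and $|w|\le1/2$.

Since $\delta k\to0$, Assumptions 1 and 3(i) hold. In the integrals over $z$ defining $\varphi$ and $\psi$, shift the contour to $\operatorname{Im}z=\operatorname{sign}(s)$. Because $\delta e^k\to0$, this gives $|\varphi|+|\psi|\le Ce^{-|s|/2}$, which implies the Fourier bound in Assumption 4($\infty$). Step 4 shows that $f_Y\to f_*$ uniformly. Hence $P_0,P_1\in\mathcal P^*$.

*Step 3: the two laws are close.* For $0\le\delta'\le\delta$, let $z=z(v)$ solve $v=z+\delta'\cos kz$. The density of $Z_t+\delta'\cos kZ_t$, divided by $g$, is

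$$
\ell_{\delta'}(v)=\frac{\exp\{v(v-z)-(v-z)^2/2\}}{1-\delta'k\sin kz}.
$$

Since $|v-z|\le\delta$, we have $\ell_{\delta'}(v)\ge e^{-|v|}/2$ and

$$
\ell_{\delta'}(v)=1+\delta'b(v)+O(\delta^2k^2e^{|v|}),\qquad b(v)=v\cos kv+k\sin kv .
$$

Put $v_t=(Y_t-\alpha)/\sigma_t$ and $\delta_t=\delta\sigma_t^{j-1}$. The likelihood ratio of $(\alpha,\mathbf X,\mathbf Y)$ under $P_j$ relative to $P_*$ is $(1+\sigma_1^{-j}w(\alpha))\prod_t\ell_{\delta_t}(v_t)$. It equals

$$
1+\sigma_1^{-j}w(\alpha)+\sum_t\delta_tb(v_t)+\sum_t\sigma_1^{-j}\delta_t\,w(\alpha)b(v_t)+O\big(\delta^2k^2e^{\sum_t|v_t|}\big). \tag{A.11}
$$

The likelihood ratio $\mathcal L_j$ of the observed data is the $P_*$-conditional mean of (A.11) given $(\mathbf X,\mathbf Y)$.

In the last sum, the term $t=1$ does not depend on $j$, because $\sigma_1^{-j}\delta_1=\delta/\sigma_1$. Apart from the contribution of $\bar c$, all other nonconstant explicit terms are oscillating. Indeed, their frequencies are $k/\sigma_t$, or $k|1/\sigma_1\pm1/\sigma_t|$ with $t\ge2$ and $\chi=1$. Their conditional means are therefore $O(n^{-2}(1+|\mathbf Y|)^2)$.

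Under $P_*$ the $v_t$ are independent standard normal. Jensen's inequality then gives

$$
\|\mathcal L_1-\mathcal L_0\|_{L^4(P_*)}\le Cc_0^2n^{-1/2},\qquad E_*\mathcal L_0^{-2}\le C,\qquad E_*|\mathcal L_j-1|\le C\delta k, \tag{A.12}
$$

with $C$ independent of $c_0$. By the Cauchy–Schwarz inequality, the chi-square divergence $E_*[(\mathcal L_1-\mathcal L_0)^2/\mathcal L_0]$ is at most $Cc_0^4/n$. For small $c_0$, the laws of the sample are within $1/2$ in total variation.

*Step 4: the parameters differ.* Let $f_j$ and $N_j$ denote $f_Y$ and $N$ under $P_j$. Then

$$
f_j(y)=E\Big[f_*(y\mid X)\,E_*\big[(1+\sigma_1^{-j}w(\alpha))\,\ell_{\delta_1}(v_1)\ \big|\ \mathbf X,Y_1=y\big]\Big].
$$

The same formula gives $N_j(y)$ when $\ell_{\delta_1}(v)$ is replaced by

$$
(z+j\delta\cos kz)\ell_{\delta_1}(v)=v+\delta_1\{vb(v)-\cos kv\}+j\delta\cos kv+O(\delta^2k^2e^{2|v|}).
$$

Multiply out as in Step 3. Terms containing $\sigma_1^{-j}\delta_1w$ are common to both structures, and oscillating terms are negligible. The remainders contribute $O(n^{-1/2})$ uniformly in $y$, since $\int g(y-\sigma_1v)g(v)e^{2|v|}dv\le C$. Hence $f_1-f_0=O(n^{-1/2})$ and $f_j-f_*=O(\delta k)$, uniformly.

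In $N_1-N_0$, only the term $\delta\sigma_1^{-1}w(\alpha)\cos kv_1$ remains. The product of its two cosines has one part that is constant in $\alpha$ and one that is oscillating. Thus, uniformly in $y$,

$$
N_1(y)-N_0(y)=\frac\delta8E\Big[\frac{\chi f_*(y\mid X)}{\sigma_1}\cos\Big(\frac{k(y-q_*)}{\sigma_1}+\vartheta\Big)\Big]+O(n^{-1/2}). \tag{A.13}
$$

By (A.12), the relevant quantiles under $P_0$ and $P_1$ differ by $O(n^{-1/2})$. They lie within $O(\delta k)=o(1/k)$ of those under $P_*$. The functions $N_j$ and $f_j$ are uniformly bounded and Lipschitz, by the Fourier bound.

For the UQPE, let $q_*$ be the $\tau$-quantile under $P_*$ and let $\vartheta=0$. At the $\tau$-quantile under $P_0$, the cosine in (A.13) tends to one. The two values of $UQPE(\tau)$ therefore differ by at least $c\delta$.

For $A$, let $q_{**}<q_*$ be the $\tau_1$- and $\tau_2$-quantiles under $P_*$, and let $\vartheta=\pi/2$. Integrating (A.13) by parts twice shows that the two values of $A$ differ by

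$$
\frac\delta{8k}\Big\{E[\chi f_*(q_*\mid X)]-E\Big[\chi f_*(q_{**}\mid X)\cos\frac{k(q_{**}-q_*)}{\sigma_1}\Big]+o(1)\Big\}.
$$

The second expectation tends to zero by the Riemann–Lebesgue lemma, because $1/\sigma_1$ has a density. The difference is thus at least $c\delta/k$. The two-point bound gives both claims. ∎

### A.6 Proof of Theorem 4

*Parts (i) and (ii).* Let $f$ be a smooth positive density with distribution function $F$. Let $\alpha\sim f$ be independent of $\mathbf X$, and put $Z_t=F^{-1}(U_t)$. For $k\ge1$ and $a\in\mathbb R$, consider

$$
Y_t=\alpha+Z_t+D_t\,\frac{\sin k(Z_t+a)}{2k}.
$$

This is model (1), and $a$ can be chosen to make $\beta_1(\eta)$ equal to either of $\pm1/(2k)$.

Fix an event concerning one individual's data, and let $J(a)$ be its probability. Then $J$ has period $2\pi/k$. The data are also a function, not depending on $a$, of $\mathbf X$ and $(\alpha-a,Z_1+a,\dots,Z_T+a)$. The latter vector has density $f(z_0+a)\prod_{t=1}^Tf(z_t-a)$.

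Let $b_l$ be the $L^1$ norm of the $l$th derivative of this density with respect to $a$. Then $|J^{(l)}|\le b_l$, so the $u$th Fourier coefficient of $J$ is at most $b_l/(|u|k)^l$ for $u\ne0$. Summing, the total variation distance between the laws of one observation under any two values of $a$ is at most

$$
7b_l/k^l\qquad\text{for every }l\ge2 . \tag{A.14}
$$

For (i), take $f=g*f_0$, where, following Ingham (1934),

$$
f_0(z)\propto\prod_{u\ge1}\Big\{\frac{\sin(cu^{-3/2}z)}{cu^{-3/2}z}\Big\}^2,\qquad 2c\sum_uu^{-3/2}\le1 .
$$

The Fourier transform of $f$ is supported in $[-1,1]$. Bernstein's inequality for band-limited functions gives $\|f^{(l)}\|_1\le1$, so $b_l\le(T+1)^l$ by the Leibniz rule. Take $k=T+2$ and let $l\to\infty$ in (A.14). All values of $a$ are then observationally equivalent.

For (ii), take $f=g$. The normal law is shifted along a vector of length $\sqrt{T+1}$, so the $L^2$ norm of the Hermite polynomials gives $b_l\le\{(T+1)^ll!\}^{1/2}$. Choose $l=\lceil2\log n\rceil$ and $k=e\sqrt{(T+1)l}$. Then (A.14) is at most $7n^{-2}$, and the two-point bound applies.

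Both constructions belong to $\mathcal P^*$. For the moment condition, at least $\lfloor(c|z|/e)^{2/3}\rfloor$ factors of $f_0(z)$ are at most $e^{-2}$. The density of $x'\beta(U)$ is at most $2\sup f$. Finally, $Y$ contains an additive standard normal component independent of everything else. This gives the Fourier bound and, by tightness, the conditions on $f_Y$ and its quantiles.

*Part (iii).* We use the notation of Section A.5 and put $\tilde\sigma=\sigma_1+\Delta$. Redefine $\chi$ as the indicator that

$$
\Big|\frac1{\tilde\sigma}+\sum_t\frac{\iota_t}{\sigma_t}\Big|\ge c_1\quad\text{for all }\iota\in\{-1,0,1\}^T .
$$

These are nonzero rational functions of $(D_1,\dots,D_T)$, so $E\chi>0$ for some $c_1\le1/(2+\Delta)$. Choose $k=C_0\sqrt{\log n}$ as before.

Let $Y_t=\alpha+\sigma_t\tilde Z_t$, where $\tilde Z_t$ has density $g(v)(1+\frac12\sin kv)$. The two structures share this quantile process. They give $\alpha$ the conditional densities $g(1\pm w)$, where now

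$$
w(a)=\frac\chi4\Big\{\cos\frac{k(a-q_*)}{\tilde\sigma}-\bar c\Big\}.
$$

Here $\bar c=O(n^{-2})$ again centers $w$, and $q_*$ is the $\tau$-quantile of $\alpha+\tilde\sigma Z_1$ under $P_*$.

The observed likelihood ratios differ by $2E_*[w(\alpha)\prod_t(1+\frac12\sin kv_t)\mid\mathbf X,\mathbf Y]$. By the choice of $\chi$, every term is oscillating or contains $\bar c$, so the difference is $O(n^{-2})$. In the same way, $f_Y=f_*\cdot(1+O(n^{-2}))$ under both structures. The laws of the sample are thus within $O(1/n)$ in total variation, and the factual quantiles differ by $O(n^{-2})$.

To check the Fourier bound, note that

$$
|E[e^{\mathrm is\alpha}\mid\mathbf X]|\le C\big\{e^{-s^2/4}+\chi e^{-(|s|-k/\tilde\sigma)^2/4}\big\},\qquad|\varphi|+|\psi|\le C\big\{e^{-s^2/4}+e^{-(|s|-k/\sigma_1)^2/4}\big\}.
$$

When $\chi=1$, the two centers are at most $k$ and at least $c_1k$ apart. The product of these bounds is therefore at most $Ce^{-|s|}$ for large $n$. Both structures lie in $\mathcal P^*$.

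The counterfactual outcome is $Y^\Delta=\alpha+\tilde\sigma\tilde Z_1$, and here the two frequencies coincide. Let $\tilde f(y\mid X)$ be the $N(0,1+\tilde\sigma^2)$ density. By (A.10), which also holds when conditioning on $\mathbf X$ and $\alpha+\tilde\sigma Z_1$, the density of $Y^\Delta$ is

$$
E\Big[\tilde f(y\mid X)\Big\{1\pm\frac\chi{16}\sin\frac{k(y-q_*)}{\tilde\sigma}+O(n^{-2})\Big\}\Big].
$$

Integration by parts gives

$$
P(Y^\Delta\le q_*)=\tau\mp\frac1{16k}E[\chi\tilde\sigma\tilde f(q_*\mid X)]+O(k^{-2}).
$$

Both densities are bounded. The two counterfactual $\tau$-quantiles therefore lie on opposite sides of $q_*$, each at distance at least $c/k$. The two-point bound completes the proof. ∎
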